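\documentclass[fleqn,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{How fast does gradient descent get past the saddle points?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random function in high dimension can have exponentially many saddle points, and descent without noise has no obvious way to avoid them. We study gradient flow from a uniformly random start in the spherical spin glasses with polynomial covariance and no external field, sending the dimension to infinity before the time. For every such model we prove that the flow becomes marginally stable, and that it keeps an extensive distance from all stationary points whose stability is bounded away from marginal. For the pure $p$-spin models with $p\geq3$ we find the exact exponent of the approach: up to constant factors, the energy exceeds the threshold energy by $t^{-2/3}$, and the fraction of downward directions is $1/t$. In these pure models we also prove that the flow ages and forgets its past at least as fast as a power law. The proofs represent the limiting dynamics as a deterministic gradient flow on a space of trees.
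\end{abstract}

Glasses after a quench, estimators fitted to data and neural networks in training all move downhill on rough high-dimensional functions. Much of the work on such functions counts their stationary points, in the hope of learning where the motion ends. Kent-Dobias found by a replica calculation that the saddle points of mixed spherical models can be correlated even when the equilibrium states are not, and asked whether such saddles matter for descent \cite{KD}. Behind this lies a more basic question. Does gradient descent get clear of the saddles of extensive index at all, and if so, how quickly?

Physicists have long had an answer for the pure spherical models. Cugliandolo and Kurchan predicted that the energy tends to the threshold where saddles give way to minima, and that the system slows down with age while eventually forgetting every configuration it has visited \cite{CK}. Kurchan and Laloux described the zero-temperature motion as a descent along ever fewer downward directions \cite{KL}. Numerical integration of the mean-field equations indicates that the energy relaxes with an exponent close to $2/3$. In mixed models it indicates that the flow still becomes marginal, though its final energy and its memory are more complicated \cite{FFR,FZ,Lang}. These conclusions rest on numerics or on an ansatz for the long-time solution.

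Less has been proved. The quadratic model can be solved by diagonalization \cite{CD,BDG1}. For general models the mean-field equations of Langevin dynamics were derived in \cite{BDG2} and analyzed at high temperature in \cite{DGM}, and bounds on the energy were obtained in \cite{BGJ}. The closest earlier result is Sellke's theorem that the long-time energy of Langevin dynamics in a pure model tends to the threshold as the temperature is lowered \cite{Sellke}. The half of it saying that the threshold cannot be passed comes from \cite{HS1} and does not need noise. The half saying that the threshold is reached holds from any starting point, including a saddle, and so does need noise. Huang and Sellke also showed that Langevin dynamics does not find stable minima in dimension-free time \cite{HS2}. We know of no earlier proof, outside the quadratic model, that noiseless descent becomes marginal, and of no proof of its relaxation exponent.

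In this paper we prove that gradient flow from a random start becomes marginal in every spherical model with polynomial covariance and no field. In the pure models of degree at least three we prove that the exponent is $2/3$, with matching upper and lower bounds. All statements concern times that do not grow with the dimension.

The models are specified by a nonzero polynomial $f(q)=\sum_{p=2}^Pa_pq^p$ with $a_p\geq0$. With independent standard Gaussian couplings $J$, put
\begin{equation}
  H(\sigma)=\sum_{p=2}^P\frac{\sqrt{a_p}}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}J_{i_1\cdots i_p}\sigma_{i_1}\cdots\sigma_{i_p},
  \qquad
  \overline{H(\sigma)H(\sigma')}=Nf\Big(\frac{\sigma\cdot\sigma'}N\Big).
\end{equation}
The model is \emph{pure} if only one $a_p$ is nonzero. Gradient flow on the sphere $|\sigma|^2=N$ is
\begin{equation}\label{eq:flow}
  \dot\sigma=-\nabla H(\sigma)-\mu(\sigma)\sigma,
  \qquad
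  \mu(\sigma)=-\frac1N\sigma\cdot\nabla H(\sigma),
\end{equation}
and we always take $\sigma(0)$ uniform on the sphere and independent of $H$.

The multiplier $\mu(\sigma)$ is called the \emph{stability}. At every point the bulk spectrum of the spherical Hessian is asymptotically a semicircle of radius $\mu_\mathrm m=2\sqrt{f''(1)}$ centered at $\mu(\sigma)$. Stationary points with $\mu<\mu_\mathrm m$ have an extensive number of downward directions, those with $\mu>\mu_\mathrm m$ have a positive gapped bulk, and those with $\mu=\mu_\mathrm m$ are \emph{marginal}. In a pure model $\mu=-pH/N$, so marginality occurs at the \emph{threshold energy} $E_\mathrm{th}=-\mu_\mathrm m/p$.

Lemma~\ref{lem:limit} below shows that the limits
\begin{equation}\label{eq:limits}
  E(t)=\lim_{N\to\infty}\frac{H(\sigma(t))}N,
  \qquad
  \mu(t)=\lim_{N\to\infty}\mu(\sigma(t)),
  \qquad
  C(t,s)=\lim_{N\to\infty}\frac{\sigma(t)\cdot\sigma(s)}N
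\end{equation}
exist in probability and are deterministic. So does the limiting fraction $\iota(t)$ of negative eigenvalues of the spherical Hessian at $\sigma(t)$. Throughout, $c$ and $K$ are positive constants that depend only on $f$ and may change from line to line.

\begin{theorem}[All mixtures]\label{thm:mixed}
For every $f$ as above, the following hold.
\begin{enumerate}
\item[(a)] As $t\to\infty$, $E'(t)\to0$, $\mu(t)\to\mu_\mathrm m$ and $\iota(t)\to0$.
\item[(b)] For $0\leq s<t$,
\begin{equation}\label{eq:tradeoff}
  \int_s^t\big(\mu_\mathrm m-\mu(u)\big)\,du
  \leq K(t-s)^{3/5}\big(E(s)-E(t)\big)^{2/5}+K\log(2+t-s).
\end{equation}
Moreover $\frac1t\int_0^t|\mu(u)-\mu_\mathrm m|\,du\leq Kt^{-1/3}$ for $t\geq1$.
\item[(c)] For every $\eta>0$ there is $r>0$ with the following property. For every fixed $T$, with probability tending to one as $N\to\infty$, the path $(\sigma(t))_{t\leq T}$ stays at distance at least $r\sqrt N$ from all stationary points $\sigma^*$ with $|\mu(\sigma^*)-\mu_\mathrm m|\geq\eta$.
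\end{enumerate}
\end{theorem}

\begin{theorem}[Pure models]\label{thm:pure}
In a pure model of degree $p\geq3$, for all $t\geq1$,
\begin{equation}\label{eq:main}
  ct^{-2/3}\leq E(t)-E_\mathrm{th}\leq Kt^{-2/3},
  \qquad
  \frac ct\leq\iota(t)\leq\frac Kt.
\end{equation}
Moreover, for all $0\leq s\leq t$,
\begin{equation}\label{eq:aging}
  1-C(t,s)\leq K\frac{t-s}{(1+s)^{2/3}},
  \qquad
  0\leq C(t,s)\leq K\Big(\frac{1+s}{1+t}\Big)^{2/(3p)}.
\end{equation}
\end{theorem}

The first bound in \eqref{eq:aging} is aging: the time needed to decorrelate diverges with the age $s$. The second is weak ergodicity breaking: that time is at most proportional to the age.

The exponent comes from two constraints. We will expand the configuration in trees, whose number of levels counts how many times the gradient has been fed back into itself. First, an instability $\varepsilon=\mu_\mathrm m-\mu$ amplifies the tallest trees. It can last for a time of order $1/\varepsilon$ only if the flow moves enough to change its Hessian, and this releases energy at least of order $\varepsilon^{3/2}$. In a pure model it follows that $\varepsilon\lesssim t^{-2/3}$. Second, it takes of order $1/\varepsilon$ levels to come within $\varepsilon$ of the threshold, and by time $t$ the flow has grown at most of order $t^{2/3}$ of them.

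For the proofs we replace $H$ by $-H/\sqrt{f''(1)}$ and rescale time. From here on the flow \emph{ascends}, $f''(1)=1$ and $\mu_\mathrm m=2$, and we write $\varepsilon(t)=2-\mu(t)$.

Let $\mathbb T$ be the set of finite rooted ordered trees in which each vertex has at most $P-1$ children. A tree is either the single vertex $\bullet$ or a root joined to subtrees, $T=[T_1,\dots,T_d]$ with $1\leq d\leq P-1$. Let $\delta_\bullet\in\ell^2(\mathbb T)$ be the basis vector of $\bullet$. Define a polynomial map $W$ from $\ell^2(\mathbb T)$ to itself by
\begin{equation}
  W(x)_\bullet=0,
  \qquad
  W(x)_{[T_1,\dots,T_d]}=\sqrt{(d+1)a_{d+1}}\;x_{T_1}\cdots x_{T_d}.
\end{equation}
Summing over trees, and then differentiating, gives
\begin{equation}\label{eq:W}
  \langle W(x),W(y)\rangle=f'(\langle x,y\rangle),
  \qquad
  DW(x)^*W(y)=f''(\langle x,y\rangle)\,y,
  \qquad
  DW(x)^*\delta_\bullet=0.
\end{equation}
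Put $U(x)=\langle x,W(x)\rangle$, so that $\nabla U(x)=W(x)+DW(x)^*x$. Let $x(t)$ be gradient ascent for $U$ on the unit sphere:
\begin{equation}\label{eq:treeflow}
  \dot x=v:=\nabla U(x)-\mu x,
  \qquad
  \mu=\langle x,\nabla U(x)\rangle,
  \qquad
  x(0)=\delta_\bullet.
\end{equation}
The vector field is Lipschitz on bounded sets and preserves the unit sphere, so the solution exists for all time. Write $U_t=U(x(t))$. Then $\dot U_t=|v|^2$ and $0=U_0\leq U_t\leq\sqrt{f'(1)}\leq1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:displacement}
  |x(t)-x(s)|^2\leq(t-s)(U_t-U_s).
\end{equation}
Tree expansions of iterative algorithms on random matrices appear in \cite{BLM,JP}. We identify \eqref{eq:treeflow} with the limit of \eqref{eq:flow} through state evolution.

\begin{lemma}\label{lem:limit}
As $N\to\infty$, the energy density, the stability, $|\dot\sigma(t)|^2/N$ and the overlap of the ascending flow converge to $U_t$, the multiplier $\mu$ in \eqref{eq:treeflow}, $|v(t)|^2$ and $\langle x(t),x(s)\rangle$. The convergence is in probability, uniformly on bounded time intervals. The limit $\iota(t)$ exists and is the mass that the semicircle law on $[-2,2]$ gives to $(\mu(t),\infty)$. All coordinates of $x(t)$ are nonnegative.
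\end{lemma}

\begin{proof}
We use the linear case of the state evolution theorem of El Alaoui, Montanari and Sellke \cite{AMS}, which says the following. Fix numbers $b_k$ and $r_{kj}$. Define centered jointly Gaussian variables recursively, with $Z^0$ standard and independent of the other $Z^j$, and
\[
  Y^k=b_kZ^0+\sum_{j<k}r_{kj}Z^{j+1},
  \qquad
  c_{kj}=\mathbb E\,Y^kY^j,
  \qquad
  \mathbb E\,Z^{k+1}Z^{j+1}=f'(c_{kj}).
\]
Let $z^0\in\mathbb R^N$ be standard Gaussian and independent of $H$, and put
\[
  y^k=b_kz^0+\sum_{j<k}r_{kj}z^{j+1},
  \qquad
  z^{k+1}=\nabla H(y^k)-\sum_{j<k}r_{kj}f''(c_{kj})\,y^j.
\]
Then $z^j\cdot z^k/N\to\mathbb E\,Z^jZ^k$ in probability for all fixed $j$ and $k$.

Fix a time horizon and a step $h$, and consider the Euler scheme
\[
  x^{k+1}=x^k+h\big(\nabla U(x^k)-\mu(kh)x^k\big),\qquad x^0=\delta_\bullet.
\]
It satisfies $|x^k-x(kh)|=O(h)$. For small $h$ it preserves nonnegativity of coordinates, because $U$ has nonnegative coefficients. This proves the last claim of the lemma.

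If $x^k=b_k\delta_\bullet+\sum_{j<k}r_{kj}W(x^j)$, then \eqref{eq:W} gives
\[
  \nabla U(x^k)=W(x^k)+\sum_{j<k}r_{kj}f''(\langle x^k,x^j\rangle)\,x^j.
\]
Substituting into the scheme shows that $x^{k+1}$ has the same form, and defines $b_k$ and $r_{kj}$ recursively from $b_0=1$. With these coefficients, \eqref{eq:W} shows that the Gram matrix of $\delta_\bullet,W(x^0),W(x^1),\dots$ is the covariance matrix of $Z^0,Z^1,Z^2,\dots$. The same substitution in $\mathbb R^N$ gives
\[
  y^{k+1}=y^k+h\big(\nabla H(y^k)-\mu(kh)y^k\big).
\]
So the inner products among the $y^k$ and $\nabla H(y^k)$, divided by $N$, converge to those among the $x^k$ and $\nabla U(x^k)$. In particular $|y^k|^2/N=1+O(h)+o(1)$ and $y^k\cdot\nabla H(y^k)/N=\mu(kh)+O(h)+o(1)$.

The standard bound on the operator norm of a Gaussian tensor gives, with probability tending to one,
\begin{equation}\label{eq:smooth}
  \sup_{|y|\leq2\sqrt N}\|\nabla^jH(y)\|\leq KN^{1-j/2},\qquad j=1,2,3.
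\end{equation}
On this event the field $\nabla H(y)-(y\cdot\nabla H(y)/N)\,y$ is $K$-Lipschitz on that ball. Take $\sigma(0)=\sqrt Nz^0/|z^0|$. Gronwall's inequality gives $|y^k-\sigma(kh)|/\sqrt N=O(h)+o(1)$. Sending $N\to\infty$ and then $h\to0$ proves convergence of the stability, the speed and the overlap. The energy density starts at $o(1)$ and its increment is the integral of $|\dot\sigma|^2/N$, so it converges too.

Finally, at a fixed point of the sphere the tangential part of $\nabla^2H$ is a GOE matrix with limiting spectrum $[-2,2]$. The average of a Lipschitz function over its eigenvalues deviates from the semicircle value by a fixed amount with probability exponentially small in $N^2$, by Gaussian concentration. A net of the sphere has size only exponential in $N$. By \eqref{eq:smooth} the semicircle law therefore holds at all points simultaneously, as in \cite{Subag}. This gives $\iota(t)$.
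\end{proof}

We may now forget $N$ and write $C(t,s)=\langle x(t),x(s)\rangle$. Nonnegativity gives $\mu\geq0$ and $0\leq C\leq1$, hence $\varepsilon\leq2$ and $0\leq f''(C)\leq1$.

Our next tool is the response function, in the form of a sum over noncrossing pairings used in \cite{GM,BDG2}:
\begin{equation}\label{eq:R}
  R(t,s)=e^{-\int_s^t\mu}\sum_{n\geq0}\ \sum_{\pi}\ \int_{s<u_1<\dots<u_{2n}<t}\ \prod_{\{i,j\}\in\pi}f''\big(C(u_i,u_j)\big)\,du.
\end{equation}
Here $\pi$ runs over the noncrossing pairings of $\{1,\dots,2n\}$, and the term $n=0$ of the sum is one. If $\mu=2$ and $C=1$, the Catalan count of pairings reduces \eqref{eq:R} to $\rho(t-s)$, where
\begin{equation}
  \rho(\ell)=e^{-2\ell}\sum_{n\geq0}\frac{\ell^{2n}}{n!\,(n+1)!}.
\end{equation}
Consider the random walk on $\mathbb Z$ that starts at zero and jumps in each direction at rate one, and let $\tau_n$ be its hitting time of $-n$. Noncrossing pairings correspond to nonnegative lattice paths from zero to zero, so $\rho$ is the density of $\tau_1$. Its $n$-fold convolution $\rho^{*n}$ is the density of $\tau_n$.

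\begin{lemma}\label{lem:response}
For all $0\leq s\leq t$,
\begin{equation}\label{eq:duhamel}
  x(t)=R(t,0)\,\delta_\bullet+\int_0^tR(t,u)\,W(x(u))\,du
\end{equation}
and
\begin{equation}\label{eq:Rupper}
  0\leq R(t,s)\leq\rho(t-s)\,e^{\int_s^t\varepsilon}.
\end{equation}
If $(t-s)(U_t-U_s)\leq1$, then also
\begin{equation}\label{eq:Rlower}
  R(t,s)\geq\rho(t-s)\exp\Big(\int_s^t\varepsilon-K(t-s)^{3/2}(U_t-U_s)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $M(t,u)=f''(C(t,u))R(t,u)$. Differentiating \eqref{eq:R} in $t$ sets $u_{2n}=t$. Splitting the pairing at the partner of $u_{2n}$ gives
\[
  \partial_tR(t,s)=-\mu(t)R(t,s)+\int_s^tM(t,u)R(u,s)\,du,\qquad R(s,s)=1.
\]
So the right side $y(t)$ of \eqref{eq:duhamel} satisfies $\dot y=W(x)-\mu y+\int_0^tM(t,u)y(u)\,du$. By \eqref{eq:W}, $DW(x(t))^*y(t)=\int_0^tM(t,u)x(u)\,du$. Hence $w=x-y$ solves
\[
  \dot w=-\mu w+DW(x)^*w+\int_0^tM(t,u)w(u)\,du,\qquad w(0)=0,
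\]
and vanishes by Gronwall's inequality.

Put $\ell=t-s>0$. Choose $n$ with probability proportional to $\ell^{2n}/(n!(n+1)!)$, then a uniform noncrossing pairing and $2n$ uniform ordered times in $[s,t]$. Writing $\mathbf E$ for the expectation,
\[
  R(t,s)=\rho(\ell)\,e^{\int_s^t\varepsilon}\;\mathbf E\prod_{\text{pairs }u<u'}f''\big(C(u,u')\big).
\]
This gives \eqref{eq:Rupper}.

Under the extra hypothesis, \eqref{eq:displacement} gives $C\geq\frac12$ on $[s,t]^2$. Since $f''(q)\geq q^P$ on $[0,1]$,
\[
  -\log f''\big(C(u,u')\big)\leq2P\big(1-C(u,u')\big)\leq P\ell\,(U_{u'}-U_u).
\]
Let $B$ be the largest number of pairs that enclose a single time. The sum of the right side over all pairs is at most $P\ell B(U_t-U_s)$. Given $n$, the variable $B$ is the height of a uniform Dyck path with $2n$ steps, whose mean is at most $K\sqrt n$ \cite{BKR}. The weights of $n$ give $\mathbf E\,n(n+1)=\ell^2$, so $\mathbf EB\leq K\sqrt\ell$. Jensen's inequality now yields \eqref{eq:Rlower}.
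\end{proof}

Let $\Pi_n$ be the orthogonal projection onto trees with at most $n$ levels, so that $\Pi_0=0$ and $\Pi_1$ projects onto $\delta_\bullet$. The map $W$ adds one level:
\begin{equation}\label{eq:shift}
  \Pi_{n+1}W(x)=W(\Pi_nx).
\end{equation}
Define the tails $z_n(t)=(1-\Pi_n)x(t)$ and their overlaps $D_n(t,t')=\langle z_n(t),z_n(t')\rangle$. Nonnegativity of the coordinates gives $0\leq D_{n+1}\leq D_n\leq C$. By \eqref{eq:W}, \eqref{eq:duhamel} and \eqref{eq:shift},
\begin{equation}\label{eq:tails}
  D_{n+1}(t,t')=\int_0^t\!\!\int_0^{t'}R(t,u)R(t',u')\Big[f'\big(C(u,u')\big)-f'\big(C(u,u')-D_n(u,u')\big)\Big]\,du'\,du.
\end{equation}
The integrand is nonnegative, so discarding the distant past gives a lower bound. This lets us study one window of time with no information about what came before. The result is the central estimate of the paper.

\begin{lemma}\label{lem:window}
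There are constants $A>0$ and $L_0\geq1$, depending only on $f$, with the following property. If $L=t-s\geq L_0$ and $U_t-U_s\leq L^{-3/2}$, then $\int_u^t\varepsilon\leq A$ for some $u\in[s,s+L/2]$.
\end{lemma}

\begin{proof}
Put $I=[s,t]$ and $\delta=L^{-1/2}$, and take $L_0$ so large that $17\delta\leq\frac12$. By \eqref{eq:displacement}, $|x(u)-x(u')|\leq\sqrt\delta$ for $u,u'\in I$. The same bound holds for each tail $z_j$, and $C\geq1-\delta$ on $I^2$.

We have $|z_0(t)|=1$ and $|z_j(t)|\downarrow0$. Let $k$ be the largest index with $|z_k(t)|\geq3\sqrt\delta$. On $I$ we then have $|z_k|\geq2\sqrt\delta$ and $|z_{k+1}|\leq4\sqrt\delta$. By polarization for the first inequality below and Cauchy--Schwarz for the second,
\begin{equation}\label{eq:seed}
  D_k\geq\delta,\qquad D_j\leq16\delta\quad\text{for all }j>k,\qquad\text{on }I^2.
\end{equation}
Let $\theta=f''(1-17\delta)$. Since $f'$ is increasing and convex on $[0,1]$, the bracket in \eqref{eq:tails} is at least $\theta\min(D_n,16\delta)$ on $I^2$.

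For $u\in I$ define $m_0(u)=1$ and $m_{n+1}(u)=\int_s^uR(u,w)m_n(w)\,dw$. Restrict the integrals in \eqref{eq:tails} to $I$ and use \eqref{eq:seed}. By induction,
\[
  D_{k+n}(u,u')\geq\theta^n\delta\,m_n(u)m_n(u')\qquad\text{on }I^2.
\]
Take $n=\lfloor\sqrt L\rfloor$. Then $\theta^n\geq(1-17\delta)^{P/\delta}\geq e^{-34P}$, while $D_{k+n}(t,t)\leq16\delta$. Hence $m_n(t)\leq K$.

On the other hand, $m_n(t)$ is the integral of $\prod_{i=1}^nR(u_{i-1},u_i)$ over $t=u_0>u_1>\dots>u_n>s$. The bound \eqref{eq:Rlower} applies to each factor. The error terms in the exponents add up to at most $KL^{3/2}(U_t-U_s)\leq K$. Therefore
\[
  m_n(t)\geq c\int_s^t\rho^{*n}(t-u)\,e^{\int_u^t\varepsilon}\,du
  \geq c\,\mathbb P\big(L/2\leq\tau_n\leq L\big)\min_{s\leq u\leq s+L/2}e^{\int_u^t\varepsilon}.
\]
As $n\to\infty$, $\tau_n/n^2$ converges in law to a Brownian hitting time, which has a positive density on $(0,\infty)$. So the probability is bounded below once $L_0$ is large, and the lemma follows.
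\end{proof}

This limits how long the flow can stay on the unstable side of marginality. The stable side is excluded by a static fact: a point of the tree space with a small gradient cannot have a stability much above two. It is a quantitative counterpart, in this setting, of the obstruction found in \cite{HS2}.

\begin{lemma}\label{lem:static}
For all $t$, $\mu(t)\leq2+K|v(t)|^{2/3}$.
\end{lemma}

\begin{proof}
Write $x=x(t)$ and $W=W(x)$. For $0<r<1$ let $\theta_T=1-r^{\lambda(T)}$, where $\lambda(T)\geq1$ is the number of leaves of $T$. As $r$ varies, $b=\sum_T\theta_Tx_T^2$ takes every value in $(0,1)$.

For $T=[T_1,\dots,T_d]$ put $s_T=\sum_i\theta_{T_i}$. Since $1-\theta_T=\prod_i(1-\theta_{T_i})$, we have
\[
  \frac{s_T}P\leq\theta_T\leq s_T,
  \qquad
  s_T-\theta_T\leq\sum_{i<j}\theta_{T_i}\theta_{T_j},
  \qquad\text{and so}\qquad
  \frac{s_T^2}{\theta_T}\leq s_T+P\sum_{i<j}\theta_{T_i}\theta_{T_j}.
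\]
We sum the last inequality against $W_T^2=(d+1)a_{d+1}\prod_ix_{T_i}^2$. Using $|x|=1$ and $f''(1)=1$,
\[
  \sum_{T\neq\bullet}W_T^2\,\frac{s_T^2}{\theta_T}\leq b+Kb^2.
\]
Now take the inner product of \eqref{eq:treeflow} with the vector $z_T=\theta_Tx_T$. It satisfies $\langle z,x\rangle=b$, $|z|\leq\sqrt b$ and $(DW(x)z)_T=s_TW_T$. By $\theta_T\leq s_T$ and the Cauchy--Schwarz inequality,
\[
  \mu b=\sum_{T\neq\bullet}x_TW_T(\theta_T+s_T)-\langle z,v\rangle
  \leq2\sqrt b\,\sqrt{b+Kb^2}+\sqrt b\,|v|.
\]
Thus $\mu\leq2+Kb+|v|/\sqrt b$ for every $b\in(0,1)$. If $|v|<1$, let $b$ tend to $|v|^{2/3}$. If $|v|\geq1$, the claim holds because $\mu$ is bounded on the unit sphere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
(a) The function $|v|^2=\dot U_t$ is Lipschitz in $t$ and has integral at most one, so it tends to zero. Lemma~\ref{lem:static} gives $\limsup\mu\leq2$.

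Suppose that $\varepsilon(t_j)\geq\eta>0$ along some sequence $t_j\to\infty$, and fix $L>\max(L_0,4A/\eta)$. We have $|\dot\mu|\leq K|v|\to0$. So for large $j$, $\varepsilon\geq\eta/2$ on $[t_j-L,t_j]$, and $U$ increases by less than $L^{-3/2}$ on this window. This contradicts Lemma~\ref{lem:window}. Hence $\mu\to2$, and $\iota\to0$ by Lemma~\ref{lem:limit}.

We also note that $v(t)\neq0$ for all $t$. Indeed $|v(0)|^2=f'(1)>0$, and a nonconstant solution of a locally Lipschitz equation never reaches a fixed point.

(b) Put $\ell=t-s$ and $\Delta=U_t-U_s\in(0,1]$. Consider the scales $L=2^iL_0$ with $i\geq0$, up to a largest scale $L_*$ chosen below. Call $L$ \emph{admissible at $u$} if $u-L\geq s$ and $U_u-U_{u-L}\leq L^{-3/2}$.

We walk backward from $t$ to $s$. At the current point $u$ take the largest admissible scale $L$. Lemma~\ref{lem:window} provides a step of length between $L/2$ and $L$ on which $\int\varepsilon\leq A$. If no scale is admissible, step back by $\min(L_0,u-s)$. On such a step $\int\varepsilon\leq2L_0$, and we assign it the scale $L_0/2$. It remains to count the steps.

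There are at most $2\ell/L_*$ steps of scale $L_*$. The steps of a given scale $L<L_*$ start at points $u$ that are at least $L/2$ apart and at which $2L$ is not admissible. At most five of these points satisfy $u<s+2L$. For each of the others, $U$ increases by more than $(2L)^{-3/2}$ on $[u-2L,u]\subset[s,t]$. These windows cover any time at most five times, so there are at most $5\Delta(2L)^{3/2}$ of them. Summing over scales,
\[
  \int_s^t\varepsilon\leq K\Big(\frac\ell{L_*}+\Delta L_*^{3/2}+\log(2L_*)\Big).
\]
Let $L_*$ be the largest scale not exceeding $\max\{L_0,\min(\ell,(\ell/\Delta)^{2/5})\}$. This gives \eqref{eq:tradeoff}.

By Lemma~\ref{lem:static} and H\"older's inequality, $\int_0^t(\mu-2)_+\leq K\int_0^t|v|^{2/3}\leq Kt^{2/3}$. Since $|\varepsilon|=\varepsilon+2(\mu-2)_+$, this and \eqref{eq:tradeoff} give the second claim of (b).

(c) Choose $t_0$ such that $|\varepsilon(t)|\leq\eta/2$ for $t\geq t_0$, and let $v_0=\min_{t\leq t_0}|v(t)|>0$. On the event \eqref{eq:smooth}, both the stability and the norm of the spherical gradient divided by $\sqrt N$ are $K$-Lipschitz functions of $\sigma/\sqrt N$. By Lemma~\ref{lem:limit}, with probability tending to one, at every time $t\leq T$ one of these two functions differs from its value at any $\sigma^*$ in the statement by at least $\min(v_0/2,\eta/4)$. So $r=\min(v_0/2,\eta/4)/K$ works, and it does not depend on $T$.
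\end{proof}

For the pure models we need one more ingredient. The energy $\int_0^1\sqrt{f''}$ is the known limit of stable algorithms in these models \cite{Subag,AMS,HS1}, and in a pure model it is the threshold. In the tree space this bound has a short proof, which also shows how much is lost by using few levels.

\begin{lemma}\label{lem:levels}
In a pure model of degree $p\geq3$, for all $t\geq0$ and $n\geq1$,
\begin{equation}\label{eq:levels}
  \varepsilon(t)\geq\frac cn\,|\Pi_nx(t)|^p.
\end{equation}
In particular $\varepsilon(t)>0$.
\end{lemma}

\begin{proof}
Write $x=x(t)$, $q_k=|\Pi_kx|^2$ and $g(q)=\sqrt{f''(q)}=q^{p/2-1}$. Then $q_0=0$ and $q_k\uparrow1$. By \eqref{eq:W} and \eqref{eq:shift}, for $k\geq1$,
\[
  |(\Pi_{k+1}-\Pi_k)W(x)|^2=f'(q_k)-f'(q_{k-1})\leq g(q_k)\int_{q_{k-1}}^{q_k}g.
\]
Since $\Pi_1W(x)=0$, the Cauchy--Schwarz inequality on each level gives
\[
  U(x)\leq\sum_{k\geq1}\Big(g(q_k)(q_{k+1}-q_k)\int_{q_{k-1}}^{q_k}g\Big)^{1/2}
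  \leq\frac12\sum_{k\geq0}g(q_k)(q_{k+1}-q_k)+\frac12\int_0^1g.
\]
Here $\int_0^1g=2/p$, and $\mu=pU(x)$ by homogeneity. Therefore
\[
  \varepsilon\geq\frac p2\sum_{k\geq0}\int_{q_k}^{q_{k+1}}\big(g(q)-g(q_k)\big)\,dq.
\]
We may assume $q_n>0$. For $0\leq k<n$ let $l_k$ be the length of $[q_k,q_{k+1}]\cap[q_n/2,q_n]$, so that $\sum_kl_k=q_n/2$. Because $p>2$, we have $g'\geq cq_n^{p/2-2}$ on $[q_n/2,q_n]$. Thus
\[
  \varepsilon\geq cq_n^{p/2-2}\sum_{k<n}l_k^2\geq cq_n^{p/2}/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
The function $\varepsilon(t)=2-pU_t$ is positive and decreasing, with $\varepsilon(0)=2$. Up to our rescaling of time, it is a constant multiple of $E(t)-E_\mathrm{th}$.

\emph{Upper bound.} For $j\geq0$ let $I_j$ be the interval of times at which $2^{-j}<\varepsilon\leq2^{1-j}$, and put $L=L_0+2^{j+1}A$. The conclusion of Lemma~\ref{lem:window} fails for every window of length $L$ inside $I_j$. So $U$ increases by more than $L^{-3/2}$ on each such window. It increases by at most $2^{-j}$ on all of $I_j$, and hence
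\[
  |I_j|\leq L\big(1+2^{-j}L^{3/2}\big)\leq K2^{3j/2}.
\]
If $t\in I_j$, summing the lengths of $I_0,\dots,I_j$ gives $t\leq K2^{3j/2}$. Therefore
\begin{equation}\label{eq:upper}
  \varepsilon(t)\leq K(1+t)^{-2/3}.
\end{equation}

\emph{Growth of the trees.} By \eqref{eq:W} and \eqref{eq:shift},
\[
  |(1-\Pi_{n+1})W(x(u))|^2=f'(1)-f'\big(1-|z_n(u)|^2\big)\leq|z_n(u)|^2.
\]
So \eqref{eq:duhamel} gives $|z_{n+1}(t)|\leq\int_0^tR(t,u)|z_n(u)|\,du$. We iterate this from $|z_0|=1$, using \eqref{eq:Rupper} and $\varepsilon>0$:
\[
  |z_n(t)|\leq e^{\int_0^t\varepsilon}\,\mathbb P(\tau_n\leq t).
\]
For $0<\alpha\leq1$, the exponential martingale of the walk gives
\[
  \mathbb P(\tau_n\leq t)\leq e^{-\alpha n+2t(\cosh\alpha-1)}\leq e^{-\alpha n+2t\alpha^2}.
\]
Take $\alpha=(1+t)^{-1/3}$ and use \eqref{eq:upper}. For some constant $K_1$,
\[
  |z_n(t)|\leq\exp\big(K_1(1+t)^{1/3}-n(1+t)^{-1/3}\big).
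\]
With $n_t=\lceil(K_1+1)(1+t)^{2/3}\rceil$ it follows that
\begin{equation}\label{eq:height}
  |z_{jn_t}(t)|\leq e^{-j},\qquad j=0,1,2,\dots
\end{equation}

\emph{Lower bound.} The case $j=1$ gives $|\Pi_{n_t}x(t)|\geq\frac12$. By Lemma~\ref{lem:levels},
\[
  \varepsilon(t)\geq c/n_t\geq c(1+t)^{-2/3}.
\]
The mass of the semicircle law within $\varepsilon\leq2$ of its edge lies between two constant multiples of $\varepsilon^{3/2}$. This completes the proof of \eqref{eq:main}.

\emph{Correlations.} The first bound in \eqref{eq:aging} follows from \eqref{eq:displacement}, \eqref{eq:upper} and $U_t-U_s\leq\varepsilon(s)/p$. For the second, split the trees into consecutive blocks of $n_s$ levels. By \eqref{eq:levels} at time $t$ and \eqref{eq:height} at time $s$,
\[
  C(t,s)\leq\sum_{j\geq1}|\Pi_{jn_s}x(t)|\,|z_{(j-1)n_s}(s)|
  \leq K\sum_{j\geq1}\big(jn_s\varepsilon(t)\big)^{1/p}e^{-(j-1)}
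  \leq K\Big(\frac{1+s}{1+t}\Big)^{2/(3p)}.\qedhere
\]
\end{proof}

What does this say about the correlated saddles of \cite{KD}? Theorem~\ref{thm:mixed} applies to all the $3+s$ models studied there. On times independent of $N$, descent from a random start stays an extensive distance from every population of saddles whose stability is bounded away from $\mu_\mathrm m$, whether or not their average number is typical. Any influence they have on the flow is exerted from that distance. Downward directions nevertheless matter: in the pure models a positive fraction of them survives at every finite time, and both sides of \eqref{eq:tradeoff} with $s=0$ are of order $t^{1/3}$.

Some questions remain open. For mixed models we do not determine the final energy, the sharp relaxation exponent, or whether the initial condition is forgotten. The proof of Theorem~\ref{thm:pure} uses the proportionality of energy and stability, which is special to the pure models. Even there, we do not show that $t^{2/3}(E(t)-E_\mathrm{th})$ converges, and we do not claim that the exponents in \eqref{eq:aging} are sharp.

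We have shown that, in the large-$N$ limit, noiseless descent from a random start becomes marginal in every spherical model with polynomial covariance and no field. In the pure models with $p\geq3$ it approaches the threshold energy with exponent $2/3$, ages, and loses its memory. No ansatz for the aging regime was needed, because positivity in the space of trees lets each window of time be estimated on its own.

\end{document}
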